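\documentclass{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{times}

\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newcommand{\E}{\mathbb{E}}
\newcommand{\hEI}{\widehat{EI}}
\newcommand{\Smin}{\Sigma_{\min}}

\title{A Short Proof and a Correction of the Selection Bound\\ for Hybrid Batch Bayesian Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A batch policy for Bayesian Optimization (BO) can choose its second experiment by guessing the outcome of the first. The main theorem of Azimi, Jalali and Fern bounds the distance between this choice and the sequential one by a multiple of the square root of the guessing error. We prove such a bound from one identity and Taylor's formula. The theorem cannot be proved exactly as printed: its proof bounds a probability by $1/2$ without justification, and we give a counterexample to the printed constant. Our argument yields the printed inequality whenever that step is valid, and also whenever two kriging weights avoid one exceptional configuration. In the remaining case, it suffices to multiply the bound by $1.5$, whereas $1.4$ does not suffice.
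\end{abstract}

\section{Introduction}
In Bayesian optimization, one looks for the maximum of an expensive function $f$ on a compact set $\mathcal{X}\subset\mathbb{R}^d$. A standard \emph{sequential} policy models $f$ by a Gaussian Process (GP), evaluates it at a maximizer $x_1^*$ of the Expected Improvement (EI) \cite{jones}, and waits for $y_1^*=f(x_1^*)$ before choosing the next point $x_2^*$. The \emph{batch} policies of Ginsbourger et al.\ \cite{gins} do not wait. They substitute an estimate $\hat y_1$ for $y_1^*$ and arrive at a possibly different point $x_2$.

Azimi, Jalali and Fern \cite{ajf} support their hybrid of the two modes with a bound on the effect of this substitution. Their Theorem 3 asserts, for an arbitrary kernel, that
\begin{equation}\label{eq:printed}
\|x_2^*-x_2\|_2^2\le\frac{2}{\Smin}\,(1+r)\,|\hat y_1-y_1^*|,
\qquad
r:=\frac{\max(\sigma_{x_2|\mathcal{O}},\sigma_{x_2^*|\mathcal{O}})}{\sigma_{x_1^*|\mathcal{O}}}.
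\end{equation}
Here $\sigma_{z|\mathcal{O}}$ is the posterior standard deviation given the earlier observations $\mathcal{O}$, and $\Smin$ is the least singular value of the Hessian of the estimated EI between $x_2$ and $x_2^*$. Theirs is the only proof we know of. Recent work on these policies addresses regret \cite{rkb} and the separation of points within a batch \cite{np}.

The proof in \cite{ajf} inverts a block kernel matrix, applies the mean value theorem to the closed form of EI, compares the two optimal values, and then uses a triangle inequality and a Taylor expansion. We keep its plan, which is to compare the two objectives and then use curvature, and we keep the Taylor expansion. The other steps are replaced by one observation: changing $\hat y_1$ to $y_1^*$ shifts the random variable inside EI by a constant.

The original proof also bounds a value of the normal distribution function by $1/2$, although its argument can be positive. This gap cannot be closed, because \textbf{inequality \eqref{eq:printed} is false in general}. We prove the following.
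\begin{itemize}
\item Theorem \ref{thm:main}, which has the short proof, gives \eqref{eq:printed} with its exact constant in every case where the original argument is valid. It also gives \eqref{eq:printed} in further cases, for instance whenever $r\le1$.
\item Theorem \ref{thm:all} covers all cases, with $1+\frac32r$ in place of $1+r$.
\item Theorem \ref{thm:counter} shows that even $1.4\,(1+r)$ is too small in general.
\end{itemize}

The tools are standard. The GP update is the kriging update \cite{cg}, and its affine dependence on a pending outcome also underlies the knowledge gradient \cite{kg}. The fact that EI is $1$-Lipschitz in the mean and in the incumbent is used, for example, in \cite{sable}. Controlling a maximizer by quadratic growth and the increment of the \emph{difference} of two objectives is a classical device \cite[Section 4.4]{bs}.

Section \ref{sec:gp} derives the fact we need about GPs. Section \ref{sec:hb} states the bounds, Section \ref{sec:ce} describes the counterexample, and Section \ref{sec:con} concludes. Proofs are in the appendices, and those needed for Theorem \ref{thm:main} are in Appendices \ref{app:lemma} and \ref{app:main}.

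\section{Gaussian Process}\label{sec:gp}
Let $(Y_z)_{z\in\mathcal{X}}$ be the GP conditioned on the noiseless observations $\mathcal{O}$, with mean $\mu_z$ and standard deviation $\sigma_z=\sigma_{z|\mathcal{O}}$. At $z=x_1^*$ we write $Y_1,\mu_1,\sigma_1$. As \eqref{eq:printed} requires, $\sigma_1>0$.

\begin{definition}
The \emph{kriging weight} and the \emph{residual} at $z$ are
\[
\beta_z=\operatorname{Cov}(Y_z,Y_1)/\sigma_1^2,\qquad R_z=Y_z-\beta_zY_1 .
\]
\end{definition}

The variables $R_z$ and $Y_1$ are jointly Gaussian and uncorrelated, hence independent. This and the Cauchy--Schwarz inequality give
\begin{equation}\label{eq:update}
(Y_z\mid Y_1=t)\ \sim\ R_z+\beta_zt,
\qquad |\beta_z|\le\sigma_z/\sigma_1 .
\end{equation}

{\bf Remark:} The same independence holds for a vector $Y_{\boldsymbol x}$ of pending outcomes with invertible covariance $K$, if $\beta_z=\operatorname{Cov}(Y_z,Y_{\boldsymbol x})K^{-1}$. So observing $Y_{\boldsymbol x}=\boldsymbol y$ lowers the variance at $z$ by $\beta_zK\beta_z^T$ and moves the mean by $\beta_z(\boldsymbol y-\mu_{\boldsymbol x})$, as in \cite{cg}. This gives the two preliminary theorems of \cite{ajf}, whose parameter $\gamma_z$ is $\|\beta_z\|_2$.

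\section{Hybrid Batch Bayesian Optimization}\label{sec:hb}
Let $y_{max}$ be the best outcome in $\mathcal{O}$. Write $a_+=\max(a,0)$ and $m(t)=\max(y_{max},t)$.

\begin{definition}
The first experiment $x_1^*$ maximizes $EI(z|\mathcal{O})=\E(Y_z-y_{max})_+$. By \eqref{eq:update}, if its outcome is taken to be $t$, then EI becomes
\begin{equation}\label{eq:ei}
EI_t(z)=\E\big(R_z+\beta_zt-m(t)\big)_+ .
\end{equation}
The batch choice $x_2$ maximizes $\hEI:=EI_{\hat y_1}$, and the sequential choice $x_2^*$ maximizes $EI:=EI_{y_1^*}$. The estimation error is $e=y_1^*-\hat y_1$.
\end{definition}

We work under the regularity implicit in the Taylor expansion of \cite{ajf}: the point $x_2$ is interior to $\mathcal{X}$, and $\hEI$ is $C^2$ near the segment $S=[x_2,x_2^*]$. The number $\Smin>0$ is the minimum over $S$ of the least singular value of the Hessian of $\hEI$. Taking the minimum over the whole line through the two points would only weaken our upper bounds.

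\begin{lemma}\label{lem:shift}
There are numbers $c\in[0,1]$ and $p_z\in[0,1]$, with $c$ independent of $z$, such that
\[
EI(z)-\hEI(z)=p_z\,(\beta_z-c)\,e .
\]
\end{lemma}

Here $c$ is defined by $m(y_1^*)-m(\hat y_1)=ce$. We set $c=0$ if $e=0$, and $p_z=0$ if $(\beta_z-c)e=0$. One can think of $p_z$ as an average probability of improvement at $z$.

\begin{theorem}\label{thm:main}
We have $\|x_2^*-x_2\|_2^2\le\dfrac{2}{\Smin}\,L\,|\hat y_1-y_1^*|$, where
\[
L=\min\Big\{\,1+(p_{x_2}+p_{x_2^*})\,r,\ \ \operatorname{diam}\{0,1,\beta_{x_2},\beta_{x_2^*}\}\Big\}.
\]
In particular, \eqref{eq:printed} holds if $p_{x_2}+p_{x_2^*}\le1$. It also holds unless
\begin{equation}\label{eq:exc}
\text{one of }\beta_{x_2},\beta_{x_2^*}\text{ is above }1\text{ and the other is below }-1 .
\end{equation}
\end{theorem}

{\bf Remark 1:} In the proof of \cite[Lemma 1]{ajf}, the quantity $\delta_z$ is our $(\beta_z-c)e$. When it is nonzero, the factor $\Phi(\cdot)$ that multiplies it is our $p_z$. That proof replaces the factor by $1/2$, so it assumes $p_{x_2}\le1/2$ and $p_{x_2^*}\le1/2$. Theorem \ref{thm:main} needs only their sum to be at most $1$.

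{\bf Remark 2:} Configuration \eqref{eq:exc} cannot occur if either of the two points has variance at most $\sigma_1^2$, or if their correlations with $x_1^*$ have the same sign. If both weights lie in $[0,1]$, then $L\le1$ and the term $r$ can be deleted from \eqref{eq:printed}.

\medskip
Theorem \ref{thm:main} does not use the way $x_1^*$ was chosen. In configuration \eqref{eq:exc}, the optimality of $x_1^*$ forces one of $p_{x_2},p_{x_2^*}$ to be at most $1/2$. This leads to a bound with no exceptional case.

\begin{theorem}\label{thm:all}
For every kernel and every estimate $\hat y_1$,
\[
\|x_2^*-x_2\|_2^2\le\frac{2}{\Smin}\Big(1+\frac32\,r\Big)\,|\hat y_1-y_1^*| .
\]
\end{theorem}

For comparison, replacing $1/2$ by $1$ in the original proof gives the larger constant $2+2r$.

\section{A Counterexample}\label{sec:ce}
\textbf{Setting.} Let $\mathcal{X}=[-1,1]\times[-3,3]$, with points $z=(u,v)$. Let $\chi(v)=\exp(-100v^2/(1-v^2))$ for $|v|<1$, and $\chi(v)=0$ otherwise. This smooth bump has its unique maximum $\chi(0)=1$, and $\chi''(0)=-200$. Put
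\[
s(u)=1.01-u^2,\qquad b(u)=2\chi\big(500(u-0.997)\big)-1,\qquad w=0.28 .
\]
Thus $|b|\le1$, $b(0.997)=1$, and $b=-1$ outside $(0.995,0.999)$. For a large number $N$ and independent standard normal variables $\xi_0,\xi_1,\xi_2$, the prior is the zero-mean GP
\[
\xi_0\big(\chi(v+2)-N^{-4}\chi(v-2)\big)
+\xi_1\big(\chi(v-2)+Nb(u)\chi(v)\big)
+\xi_2\,s(u)\chi(v).
\]
Its kernel is smooth. The function $f$ is the sample path with $(\xi_0,\xi_1,\xi_2)=(-N^3,w/N,0)$, and $\mathcal{O}$ is the single observation $f(0,-2)=-N^3$. The estimate is $\hat y_1=\mu_1$, the one recommended in \cite{ajf}.

\medskip
\textbf{Results.} The batch policy selects the center of $\mathcal{X}$, where the remaining variance is largest. The true outcome slightly exceeds the estimate. This lowers the mean at the center and raises it near $(0.997,0)$, and the sequential policy moves there.

\begin{theorem}\label{thm:counter}
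For all large $N$, this example satisfies the assumptions of Section \ref{sec:hb}, and
\[
\|x_2^*-x_2\|_2^2>1.4\cdot\frac{2}{\Smin}\,(1+r)\,|\hat y_1-y_1^*| .
\]
This holds however ties are broken, and whether $\Smin$ is taken over $S$ or over the whole chord of $\mathcal{X}$ through $x_2$ and $x_2^*$.
\end{theorem}

{\bf Remark:} Two variants are given at the end of Appendix \ref{app:counter}. The first has a strictly positive definite kernel. The second shows that the assumption that $x_2$ is interior cannot simply be dropped, whatever the constant.

\section{Conclusion}\label{sec:con}
The square-root bound of \cite{ajf} follows from a constant shift inside EI and from Taylor's formula. This argument gives the printed constant wherever the original proof is valid, and everywhere outside configuration \eqref{eq:exc}. For arbitrary kernels the printed bound must be enlarged, and the best universal factor lies between $1.4$ and $1.5$. We have not determined this factor exactly, nor whether \eqref{eq:printed} can fail for the Gaussian kernel used in the experiments of \cite{ajf}.

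\newpage
\appendix

\section{Proof of Lemma \ref{lem:shift}}\label{app:lemma}
An increment of a nondecreasing $1$-Lipschitz function equals the increment of its argument times a number in $[0,1]$. Applied to $m$, this gives $c\in[0,1]$. Hence, as $t$ moves from $\hat y_1$ to $y_1^*$, the variable inside \eqref{eq:ei} shifts by the constant $(\beta_z-c)e$. Applied to $a\mapsto\E(R_z+a)_+$, the same fact gives $p_z\in[0,1]$. \qed

\section{Proof of Theorem \ref{thm:main}}\label{app:main}
At the interior maximum $x_2$, the gradient of $\hEI$ vanishes and the Hessian has no positive eigenvalue. Along $S$ the eigenvalues vary continuously and avoid $(-\Smin,\Smin)$, so they are all at most $-\Smin$. Put
\[
\lambda_z=c+p_z(\beta_z-c)=(1-p_z)\,c+p_z\beta_z .
\]
Taylor's formula, the inequality $EI(x_2^*)\ge EI(x_2)$, and Lemma \ref{lem:shift} give, in this order,
\begin{align*}
\frac{\Smin}{2}\,\|x_2^*-x_2\|_2^2
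&\le\hEI(x_2)-\hEI(x_2^*)\\
&\le(EI-\hEI)(x_2^*)-(EI-\hEI)(x_2)
=(\lambda_{x_2^*}-\lambda_{x_2})\,e .
\end{align*}
At both points, $(1-p_z)c\in[0,1]$, and $|p_z\beta_z|\le p_zr$ by \eqref{eq:update}. Also, $\lambda_z$ is a convex combination of $0$, $1$ and $\beta_z$. These two observations give $|\lambda_{x_2^*}-\lambda_{x_2}|\le L$, which proves the bound.

For the last assertion, the four numbers $0,1,\beta_{x_2},\beta_{x_2^*}$ lie in $[-r,1]$ if neither weight is above $1$. If some weight is above $1$ and neither is below $-1$, they lie in $[-1,r]$. In both cases $L\le1+r$. \qed

\section{Proof of Theorem \ref{thm:all}}
By Theorem \ref{thm:main}, it suffices to show that, under \eqref{eq:exc}, one of the points $z\in\{x_2,x_2^*\}$ has $p_z\le1/2$.

Both points have $\sigma_z\ge|\beta_z|\sigma_1>\sigma_1$. EI is strictly increasing in the mean and in the standard deviation, since its partial derivatives are values of the standard normal distribution function $\Phi$ and density $\phi$. As $x_1^*$ maximizes $EI(\cdot|\mathcal{O})$, both points therefore have $\mu_z\le\mu_1$. Using $m(t)\ge t$, the mean of the variable inside \eqref{eq:ei} satisfies
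\[
d_z(t):=\mu_z+\beta_z(t-\mu_1)-m(t)\le(\beta_z-1)(t-\mu_1).
\]
The factor $\beta_z-1$ has opposite signs at the two points, so one of them satisfies
\[
d_z(\hat y_1)+d_z(y_1^*)\le(\beta_z-1)(\hat y_1+y_1^*-2\mu_1)\le0 .
\]
Fix this $z$. If the two values of $d_z$ coincide, then $p_z=0$. Otherwise call them $d<d'$, so that $d<d'\le-d$. Then $p_z$ is the slope of the chord over $[d,d']$ of the convex function $g(a)=\E(a+R_z-\E R_z)_+$. Since $R_z-\E R_z$ is symmetric, $g(a)-g(-a)=a$. By convexity,
\[
p_z\le\frac{g(-d)-g(d)}{-2d}=\frac12 ,
\]
as required. \qed

\section{Proof of Theorem \ref{thm:counter}}\label{app:counter}
Put $M=N^3$, with $N\ge2$. The observation fixes $\xi_0=y_{max}=-M$, so
\[
Y_{(u,v)}=
\begin{cases}
-M\chi(v+2), & v\le-1,\\
\chi(v)\,\big(Nb(u)\xi_1+s(u)\xi_2\big), & |v|\le1,\\
\chi(v-2)\,W, & v\ge1,
\end{cases}
\qquad W:=\frac1N+\xi_1 .
\]

\textbf{The first experiment.} It maximizes $J(z):=EI(z|\mathcal{O})-M=\E\max(-M,Y_z)$. For $v\le-1$ we have $J\le0$. For $|v|\le1$ the variable $Y_z$ is centered, and the inequality $(a-M)_+\le a^2/(4M)$ gives
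\[
J(z)=\E(-Y_z-M)_+\le\frac{N^2+4}{4N^3}<\frac1N .
\]
For $v\ge1$ we have $J(z)\le\chi(v-2)\,\E\max(-M,W)$, with equality at $v=2$, and $\E\max(-M,W)\ge1/N$. So the maximizers are exactly the points with $v=2$. For each of them,
\[
Y_1=W,\qquad\sigma_1=1,\qquad\hat y_1=\frac1N,\qquad y_1^*=\frac{1+w}{N}.
\]

\textbf{The second experiment.} Let $t=(1+\theta)/N$ with $\theta\in\{0,w\}$. Then $m(t)=t>0$, and $Y_1=t$ means $\xi_1=\theta/N$. For $|v|\ge1$, the value $Y_z$ is then known and at most $t$, so $EI_t=0$. For $|v|<1$,
\[
EI_t(u,v)=\E\Big(\chi(v)\big(\theta b(u)+s(u)\xi_2\big)-t\Big)_+\le\chi(v)\,EI_t(u,0).
\]
Since $EI_t(u,0)>0$, every maximizer has $v=0$.

For $\theta=0$ we get $\hEI(u,v)=G(s(u)\chi(v))$, where $G(a)=\E(a\xi_2-1/N)_+$. For $a>0$,
\begin{equation}\label{eq:G}
G'(a)=\phi\Big(\frac1{Na}\Big)>0,\qquad
G''(a)=\frac{1}{N^2a^3}\,\phi\Big(\frac1{Na}\Big).
\end{equation}
Hence $x_2=(0,0)$, which is an interior point.

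For $\theta=w$, Jensen's inequality gives $EI(0.997,0)\ge0.28-1.28/N$. Wherever $b(u)=-1$, we have $EI(u,0)\le h(w)$, where $h(a)=\E(1.01\,\xi_2-a)_+$. Now $h(0)=1.01\,\phi(0)$, $h'(0)=-1/2$ and $h''\le\phi(0)<0.4$, so
\[
h(0.28)\le0.404-0.14+0.2\cdot0.28^2=0.27968 .
\]
For $N>4000$ it follows that $x_2^*=(u^*,0)$ with $u^*\in(0.995,0.999)$. Thus
\begin{equation}\label{eq:far}
\|x_2^*-x_2\|_2^2>0.99 .
\end{equation}

\textbf{The printed bound.} The function $\hEI$ is smooth near the chord $v=0$, and its Hessian on that chord is
\[
\operatorname{diag}\big(4u^2G''(s)-2G'(s),\ -200\,s\,G'(s)\big),\qquad s=s(u)\ge0.01 .
\]
By \eqref{eq:G}, this tends to $-\phi(0)\operatorname{diag}(2,200s)$ as $N\to\infty$, uniformly in $u\in[-1,1]$. So $\Smin\to2\phi(0)$, both on $S$ and on the whole chord. Moreover, $r=\sqrt{N^2+1.01^2}$ and $e=w/N$. The right side of \eqref{eq:printed} therefore tends to
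\[
w/\phi(0)=0.28\sqrt{2\pi}<0.702 .
\]
Since $1.4\cdot0.702<0.99$, the theorem follows from \eqref{eq:far}. \qed

\medskip
\textbf{A strictly positive definite kernel.} Fix a large $N$, keep $f$, and add $\varepsilon\exp(-\|z-z'\|_2^2)$ to the kernel. Let $\varepsilon\to0$ along a sequence on which the three selected points converge. The EI functions converge uniformly, so the three limits are valid selections in the example above. Near $v=0$ the updated mean and variance converge in $C^2$, and the variance stays bounded away from zero. Hence the Hessians converge uniformly there, and the strict inequality of Theorem \ref{thm:counter} persists for small $\varepsilon$ in the sequence.

\medskip
\textbf{A maximizer on the boundary.} Take $s(u)=1+u^2$ and $b(u)=u$ instead, and fix a large $N$. The first experiment and the reduction to $v=0$ are unchanged. The Hessian on the chord is close to $\phi(0)\operatorname{diag}(2,-200s)$, so $\Smin>0$. The point $x_2=(-1,0)$ is a maximizer of $\hEI$. For every $w>0$ we have $x_2^*=(1,0)$, because EI increases with the mean and with the standard deviation. As $w\to0$, the left side of \eqref{eq:printed} stays equal to $4$ while the right side tends to $0$.

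\end{document}
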